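\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hth}{\widehat{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Root-$n$ Consistent Direct Method for Identifiable Parameters\\
in Rational Ordinary Differential Equation Models\\ with Unobserved Compartments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct methods fit an ordinary differential equation model by linear regression on
integrals of the data. They need no starting values, but they have been confined to fully
observed or specially structured systems. We give a direct method for all models with
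rational right-hand sides and outputs, sampled densely on a fixed interval with
uncorrelated errors of bounded variance. It is one penalized linear least squares problem,
whose unknowns represent monomials in the states and parameters at the sampling times. Once
the degree of the monomials exceeds a level determined by the model, every structurally
identifiable parameter or initial value is estimated at rate $n^{-1/2}$ by a regression
coefficient, provided the true value avoids a proper algebraic set. On a compact
semialgebraic parameter set, a further algebraic step attains the Gaussian local minimax
rate for every polynomial function of the unknowns, even where the Fisher information is
singular. We also prove that the classical form of the method, an exact regression on
finitely many analytic integral covariates, does not exist for the general polynomial model
of degree at least two as soon as one compartment is unobserved.
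\end{abstract}

\section{Introduction}

Ordinary differential equation (ODE) models in pharmacokinetics, viral dynamics, ecology and
neuroscience usually contain compartments that are never measured. Drug concentration is
recorded in plasma but not in tissue, and viral load is recorded while the number of
infected cells is not. Such models are normally fitted by nonlinear least squares (NLS),
whose success depends on the starting values. Holte \cite{Hol} illustrates the difficulty
with the FitzHugh--Nagumo system. When only the recovery variable was fitted, most of the
starting values tried led either to no convergence or to a wrong local minimum.

Direct methods, which go back to Himmelblau, Jones and Bischoff \cite{HJB}, avoid starting
values. The ODE is integrated, the integrals are replaced by sums of observations, and the
parameters are obtained by linear regression. Holte \cite{Hol} showed that a bias correction
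makes this procedure consistent without any smoothing of the data. Direct estimators based
on smoothing or on replicates are root-$n$ consistent \cite{DK,GK}, and one Newton step
makes them efficient \cite{DG}. All of these results assume that every compartment is
observed. The method of \cite{Hol} also needs parameters that enter linearly, and enough
knowledge of the error distribution to compute the correction.

There are three main approaches to unobserved compartments. The first expands them in a
basis and minimizes the residual of the integral equation \cite{Dat,VD}. This is consistent,
but the minimization is again nonconvex. The second eliminates them by differential algebra.
Ljung and Glad \cite{LG} proved that a globally identifiable model can be rearranged as a
linear regression, whose covariates involve high derivatives of the noise-free signals. With
noisy data these derivatives must be estimated. A recent version, due to Bassik, Demin and
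Ovchinnikov \cite{BDO}, combines Gaussian process smoothing with homotopy continuation and
bounds the parameter error locally in terms of the derivative error. The third approach
seeks an elimination that produces integrals instead of derivatives \cite{Bou,LR}. It
succeeds on a number of examples, and one may ask whether it must always succeed.

In this paper we show that integration can replace differentiation in every rational model,
and that the form of the regression has to change for this to be possible. The proposed
method is called \emph{lifted least squares} (LLS). It is a single penalized linear
regression built from cumulative sums of the raw data. It uses no starting value, bandwidth,
symbolic elimination or estimate of the error variance, and the parameters may enter
nonlinearly. Under dense sampling with uncorrelated errors of bounded variance, and for a
sufficiently high degree, Theorem 1 shows that the regression estimates any given derivative
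of the output at the initial time at rate $n^{-1/2}$. No identifiability assumption is
needed for this. Structurally identifiable parameters and initial values are estimated at
the same rate outside an algebraic exceptional set. Corollary 1 deduces optimal rates at
singular points and efficiency at regular ones, each after one further step. Theorem 2 shows
that no exact regression on finitely many analytic integral covariates exists in three
settings: the general polynomial model with an unobserved compartment, and partially observed
versions of both examples in \cite{Hol}.

Several ingredients are classical. Monomials are treated as new unknowns, as in Carleman
linearization \cite{Car}, and equations are multiplied by monomials, as in Macaulay's
elimination theory \cite{Mac}. Linear equations of a similar kind occur in moment
relaxations for optimal control \cite{Las}, which have been used to enclose the parameters
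compatible with bounded errors \cite{Str}. The use of Hilbert's basis theorem for
observability goes back at least to \cite{Ino}. In regular models, root-$n$ rates can also
be reached by combining elimination, a suitably tuned smoother and Newton steps. To our
knowledge, what is new is that one linear regression of fixed degree attains this rate, and
that its bound for the output derivatives is uniform across singular and unidentifiable
parameter values. All proofs are in the appendix.

\section{The Lifted Least Squares Method}

\subsection{Mathematical and Statistical Model Specification}

The model has $s$ compartments $X$, a parameter vector $\beta$, and $m$ outputs $y$. The
unknown is $\theta=(X(0),\beta)$. We make the following assumptions.

\begin{itemize}
\item[(A.1)] Mean structure. There are known rational maps $F$ and $H$, with common
denominator $W$, such that
\[
\frac{dX}{dt}=F(X,\beta),\qquad y(t;\theta)=H\{X(t),\beta\},\qquad 0\le t\le1 .
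\]
The true value lies in a compact set $\Theta$. For each $\theta\in\Theta$ the solution
exists on $[0,1]$, and $W$ does not vanish along it.

\item[(A.2)] Error structure. The data are $Y_{q,i}=y_q(t_i;\theta)+\epsilon_{q,i}$ for
$1\le q\le m$ and $0\le i<n$. For each $q$ the errors are uncorrelated, with mean zero and
variance at most $\sigma^2$.

\item[(A.3)] Sampling. We have $0=t_0<\dots<t_n=1$ and
$\Delta_i=t_{i+1}-t_i\le\Lambda/n$ for a constant $\Lambda$.
\end{itemize}

The regression does not use $\Theta$, $\sigma$ or $\Lambda$. Errors in different outputs may
be correlated.

We first make the model polynomial. Put $u=1/W$ and $x=(X,\beta,u)\in\RR^d$. Since
$\beta'=0$ and $u'=-u^2\,dW/dt$, the model becomes
\begin{equation}\label{poly}
\frac{dx}{dt}=f(x),\qquad y_q=h_q(x),
\end{equation}
with polynomials $f$ and $h_q$. We add the artificial output $h_0=uW-1$, for which
$Y_{0,i}=\epsilon_{0,i}=0$. If the original model is polynomial, $u$ and $h_0$ are omitted.
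Let $k\ge1$ bound the degree of $f$, and let $k_q$ be the degree of $h_q$. Write
$\Lie p=\sum_l f_l\,\partial p/\partial x_l$. For a polynomial $p(x)$ we abbreviate
$p\{x(0)\}$ to $p(\theta)$. Thus $y_q^{(j)}(0;\theta)=\Lie^jh_q(\theta)$.

A polynomial $\vartheta(x)$, such as one parameter or one compartment, is
\emph{structurally identifiable} if
\begin{equation}\label{ident}
\vartheta(\theta)=Q(\theta)/P(\theta)
\end{equation}
as rational functions of $\theta$, where $P$ and $Q$ are polynomials in finitely many of the
$\Lie^jh_q$ and $P(\theta)$ is not identically zero. This is the standard algebraic form of
generic global identifiability \cite{DPR,HOPY}. The method does not need to know $P$ or $Q$.

\subsection{Estimation Algorithm}

Choose an integer $D$, called the \emph{level}. For each $i=0,\dots,n$ and each monomial
$x^\mu$ of degree $|\mu|\le D$, introduce an unknown $v_i[x^\mu]$ that represents
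$x(t_i)^\mu$. Set $v_i[1]=1$ and extend $v_i[\,\cdot\,]$ linearly to polynomials of degree
at most $D$. No multiplicative relation among the unknowns is imposed.

The ODE and the data give two families of residuals. For a polynomial $p$ and
$j=0,\dots,n$, put
\begin{align}
A_j(v,p)&=v_j[p]-v_0[p]-\sum_{i<j}\Delta_i\,v_i[\Lie p],\label{resA}\\
B_{q,j}(v,p)&=\sum_{i<j}\Delta_i\,\bigl(v_i[h_qp]-Y_{q,i}\,v_i[p]\bigr).\label{resB}
\end{align}
The first is the integral equation for $p\{x(t)\}$, with the left endpoint rule. The second
is the observation equation, multiplied by $p$ and integrated. Both are linear in $v$. No
nonlinear function of an observation appears, so no bias correction function is required.

For a sequence $a=(a_0,\dots,a_n)$ define
\[
\|a\|_0^2=\sum_{i<n}\Delta_i\,a_{i+1}^2,\qquad
\|a\|_1^2=a_0^2+\sum_{i<n}\frac{(a_{i+1}-a_i)^2}{\Delta_i}.
\]
With $\mu!=\mu_1!\cdots\mu_d!$, the LLS estimate $\hv$ minimizes
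\begin{equation}\label{crit}
U_n(v)=\sum_{|\mu|\le D-k+1}\frac{\|A(v,x^\mu)\|_0^2}{\mu!}
+\sum_{q}\sum_{|\mu|\le D-k_q}\frac{\|B_q(v,x^\mu)\|_0^2}{\mu!}
+\frac1n\sum_{|\mu|\le D}\frac{\|v[x^\mu]\|_1^2}{\mu!}.
\end{equation}
The estimate of $\vartheta(\theta)$ is $\hv_0[\vartheta]$. For a parameter or an initial
value, this is one of the regression coefficients.

The last term of (\ref{crit}) keeps the unknowns from following the noise. Its weight $1/n$
is the same for every model. It also makes $U_n$ a strictly convex quadratic, so $\hv$ is
the unique solution of a linear system. If the residuals are carried as additional state
variables, (\ref{crit}) is a linear-quadratic control problem with control $v_{i+1}-v_i$.
One backward and one forward pass solve it in $O\{n\,m^3\binom{D+d}{d}^3\}$ operations.

One more statistic is needed for quantities that are not structurally identifiable. Let $\tx$
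be a second copy of the variables, and let $\Id\subset\RR[x,\tx]$ be the ideal generated by
\[
e_{q,j}(x,\tx)=\Lie^jh_q(x)-\Lie^jh_q(\tx),\qquad j\ge0 .
\]
By Hilbert's basis theorem there is an $r$ such that the $e_{q,j}$ with $j\le r$ generate
$\Id$. Let $T$ be the vector of polynomials $\Lie^jh_q$ with $j\le r$, and define
\begin{equation}\label{proj}
\hth=\arg\min_{\theta'\in\Theta}\bigl|T(\theta')-\hv_0[T]\bigr|,
\end{equation}
taking the lexicographically first minimizer. This problem involves no ODE, and its size
does not depend on $n$. Suppose that $\Theta$ is semialgebraic, that is, defined by finitely
many polynomial inequalities. Then $\hth$ is a fixed semialgebraic function of $\hv_0[T]$,
which can be evaluated by a bounded number of arithmetic operations, comparisons and
extractions of polynomial roots \cite{BPR}.

\begin{theorem}
Assume (A.1)--(A.3). For each statement below there is a level $D_0$, depending only on the
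model and the quantity estimated, and a constant $c$, depending also on $\Theta$ and
$\Lambda$, such that the statement holds for all $D\ge D_0$, all $n\ge1$ and all
$\theta\in\Theta$, with $\delta_n=c(1+\sigma^2)/\sqrt n$.
\begin{itemize}
\item[I] For any given $q$ and $j$,
\ $E\bigl|\hv_0[\Lie^jh_q]-y_q^{(j)}(0;\theta)\bigr|\le\delta_n$.
\item[II] If $\vartheta$ satisfies (\ref{ident}) and $P(\theta)\ne0$, then
\ $E\bigl|\hv_0[\vartheta]-\vartheta(\theta)\bigr|\le\delta_n/|P(\theta)|$.
\item[III] The estimator (\ref{proj}) satisfies
\ $E\sup_{0\le t\le1}\bigl|y(t;\hth)-y(t;\theta)\bigr|\le\delta_n$.
\end{itemize}
\end{theorem}

The constant does not depend on $D$, so $D_0$ need not be known. The choice
$D=\lceil\log n\rceil$ works for every model once $n$ is large, at a cost of
$O(n\log^{3d}n)$ operations.

To compare LLS with the best possible estimator, fix $\theta\in\Theta$ and a polynomial
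$\vartheta$. Following \cite{DL}, define
\[
\Theta(\delta)=\Bigl\{\theta'\in\Theta:\ \sup_t|y(t;\theta')-y(t;\theta)|\le\delta\Bigr\},
\qquad
\omega(\delta)=\max_{\theta'\in\Theta(\delta)}|\vartheta(\theta')-\vartheta(\theta)| .
\]
Let $J(t)=\partial y(t;\theta)/\partial\theta$ and $J_i=J(t_i)$.

\begin{corollary}
Assume (A.1)--(A.3), and let $D$ be sufficiently large or tend to infinity with $n$.
\begin{itemize}
\item[(a)] Suppose that $\Theta$ is semialgebraic. Then $\omega$ either vanishes near $0$ or
is of exact order $\delta^\gamma$ for a rational $\gamma\ge0$. The error of $\vartheta(\hth)$
is $O_P\{\omega(n^{-1/2})\}$, uniformly over true values in $\Theta(n^{-1/2})$. If the errors
are independent $N(0,\sigma^2)$ with $\sigma>0$, then every estimator has, at some point of
$\Theta(n^{-1/2})$, an error of at least $\omega(n^{-1/2})/2$ with probability at least
$\frac14e^{-1/(2\sigma^2)}$.
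\item[(b)] Suppose that $\int_0^1J^TJ\,dt$ is nonsingular. Take as preliminary estimate the
regression coefficients, if II applies to every coordinate of $\theta$, or $\hth$, if
$\Theta(0)=\{\theta\}$. One Gauss--Newton step then gives an estimate $\widetilde\theta$ with
\[
\widetilde\theta-\theta=\Bigl(\sum_iJ_i^TJ_i\Bigr)^{-1}\sum_iJ_i^T\epsilon_i+O_P(n^{-1}).
\]
For independent $N(0,\sigma^2)$ errors, the leading term is normal with covariance equal to
the inverse Fisher information.
\end{itemize}
\end{corollary}

A Gauss--Newton step is itself a linear regression. When II applies to all of $\theta$ and
the information is nonsingular, two linear regressions therefore give an efficient estimator
under Gaussian errors.

\subsection{Regressions with Finitely Many Covariates}

The number of unknowns in (\ref{crit}) grows with $n$, whereas the methods of \cite{HJB,Hol}
use a fixed list of covariates. We now show that such a list need not exist.

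Fix the initial output $y_0\in\RR^m$. An \emph{integral covariate} is a rule that assigns to
each continuous path $y$ with $y(0)=y_0$ the function
\begin{equation}\label{cov}
z(t)=\Psi\{y(t),I(t)\},\qquad I(t)=\int_0^t\Phi\{y(\tau),I(\tau)\}\,d\tau ,
\end{equation}
defined for small $t$. Here $I$ has any finite dimension, and $\Psi$ and $\Phi$ are analytic
near $(y_0,0)$ and do not involve the unknowns. The class contains $1$, $t$, analytic
functions of $y(t)$ and their integrals. It also contains nested integrals, exponentially
weighted integrals, and the output of any fixed analytic filter, linear or not. Covariates
are \emph{independent} if no nontrivial combination with constant coefficients vanishes near
$t=0$ for every path.

\begin{theorem}
Consider one of the following models, with the initial output fixed.
\begin{itemize}
\item[(i)] The logistic model (\ref{logistic}), with only $M$ observed.
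\item[(ii)] The FitzHugh--Nagumo model (\ref{fhn}), with only $R$ observed and
$R(0)\ne\pm2/3$.
\item[(iii)] The polynomial system in $s$ compartments of a given degree at least two, with
all coefficients unknown and $m<s$ compartments observed.
\end{itemize}
Let $z_1,\dots,z_L$ be independent integral covariates. For all parameters and unobserved
initial values outside a proper algebraic set, the functions $z_1(t),\dots,z_L(t)$ computed
from the noise-free output are linearly independent near $t=0$.
\end{theorem}

Hence no regression equation $z_1(t)=\sum_{l\ge2}\alpha_lz_l(t)$ holds on an open set of
unknowns, however the coefficients $\alpha_l$ are allowed to depend on them. For the general
polynomial model, a regression of the classical form exists if and only if every compartment
is observed.

\section{Example: Logistic growth observed through its integral}

Suppose that a population grows logistically and that only a cumulative product, such as a
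metabolite, is measured:
\begin{equation}\label{logistic}
\frac{dX}{dt}=X(a-bX),\qquad \frac{dM}{dt}=X,\qquad y=M .
\end{equation}
Elimination gives $y''=ay'-b(y')^2$. Integrating this equation leaves the term
$\int(y')^2dt$, and Theorem 2 shows that no choice of integral covariates avoids the
difficulty. The model is nevertheless structurally identifiable, because
\[
X=y',\qquad a=\frac{2(y'')^2-y'y'''}{y'y''},\qquad b=\frac{(y'')^2-y'y'''}{(y')^2y''}.
\]
Theorem 1 therefore applies to all unknowns whenever $X(0)$ is not an equilibrium.

This example shows how linear equations can produce the square of a derivative. Consider
(\ref{resA}) and (\ref{resB}) in continuous time, with no noise and zero residuals. Then
$v[b]$ is constant, and $v[Mp]=y\,v[p]$ for each $p$. The equations for $bM$ and $bXM$ give
\begin{align*}
v[bX]&=(y\,v[b])'=y'\,v[b],\\
v[bX^2]&=(y\,v[bX])'-y\,v[\Lie(bX)]=y'\,v[bX]=(y')^2\,v[b].
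\end{align*}
In the same way $v[X]=y'$ and $v[aX]=y'v[a]$. The equation for $X$ now reads
$y''=v[a]\,y'-v[b]\,(y')^2$, which determines $v[a]$ and $v[b]$.

We show in the appendix that, with noisy data and $X(0)$ not an equilibrium, level $D=5$
already gives root-$n$ consistent estimates of $a$ and $b$. This level has $126$ monomials.

\section{Example 2: The FitzHugh--Nagumo system with one observed compartment}

The voltage $V$ and the recovery variable $R$ satisfy
\begin{equation}\label{fhn}
\frac{dV}{dt}=C\Bigl(V-\frac{V^3}{3}+R\Bigr),\qquad
\frac{dR}{dt}=-\frac1C\,(V-a+bR).
\end{equation}
The estimator in \cite{Hol} uses both compartments. If only $V$ is observed, elimination gives
\[
V''=C\,(V-V^3/3)'-(b/C)\,V'+(b-1)V-bV^3/3+a ,
\]
and two integrations turn this into a classical regression.

If only $R$ is observed, which is the case in which NLS performed poorly in \cite{Hol}, then
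\begin{equation}\label{fhnio}
R''=-\frac bC\,R'-V+\frac{V^3}{3}-R,\qquad V=a-bR-CR' .
\end{equation}
By Theorem 2 there is no classical regression when $R(0)\ne\pm2/3$. To apply Theorem 1, note
that the right side of (\ref{fhnio}) is a cubic polynomial in $R$ and $R'$. The ten monomials
of degree at most three in $R$ and $R'$ are linearly independent along some solution (see
the appendix), so their Wronskian is not identically zero. By Cramer's rule, each coefficient
of the cubic is a rational function of the derivatives of $R$. The coefficients of $(R')^3$,
$(R')^2$, $R(R')^2$ and $R'$ are
\[
-C^3/3,\qquad aC^2,\qquad -bC^2,\qquad C-b/C-a^2C .
\]
The first three determine $C^3$, $a/C$ and $b/C$ rationally, and hence $a^2C=(a/C)^2C^3$. The
fourth then determines $C$. Thus $a$, $b$, $C$, $V(0)$ and $R(0)$ are structurally
identifiable. Outside a proper algebraic set, LLS of sufficiently high level estimates all
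five at rate $n^{-1/2}$ from the recovery variable alone.

\section{Discussion}

For densely sampled rational models, neither unobserved compartments nor nonlinear parameters
prevent direct estimation. A linear regression on cumulative sums gives the parametric rate
for structurally identifiable quantities at generic points, and Corollary 1 gives the optimal
rate at the remaining points of a compact semialgebraic parameter set. Michaelis--Menten
kinetics, which \cite{Hol} excludes, are rational and are covered. Part I of Theorem 1 needs
no identifiability, so it also applies to models with exponentials, logarithms or real powers
that become rational when compartments are added. Its derivative estimates can be supplied to
algebraic procedures such as those of \cite{BDO,LG}.

The method has limitations. The number of monomials grows quickly with $d$ and $D$, and we
give no general bound on $D_0$ or on the constant in Theorem 1. Step (\ref{proj}), when it is
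needed, is a global polynomial optimization and is expensive in high dimension. Although
there is no bandwidth to choose, the criterion contains a roughness penalty, and its weights
depend on the units of measurement. We have not studied small-sample behavior by simulation.
Theorem 2 concerns exact identities among analytic covariates on an initial time interval. It
does not rule out approximate regressions.

The proof of Theorem 1 uses only finitely many of the residuals in (\ref{crit}), and Section
3 suggests that few may be needed for a given model. Finding small sufficient sets of
monomials is the natural next step toward routine use.

\section{Appendix}

\subsection*{Proof of Theorem 1}

Let $x(t)$ be the true solution of (\ref{poly}). By (A.1) and continuous dependence, it is
bounded uniformly over $\Theta$. Constants $c$ may depend on the model, $\Theta$, $\Lambda$
and the polynomials under discussion. They do not depend on $n$, $D$, $\theta$, $\sigma$ or
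the errors. Put
\[
S_{q,j}=\sum_{i<j}\Delta_i\,\epsilon_{q,i},\qquad Z=1+\sqrt n\sum_q\|S_q\|_0 .
\]
By (A.2) and (A.3), $ES_{q,j}^2\le\sigma^2\sum_i\Delta_i^2\le\sigma^2\Lambda/n$. Hence
$EZ^2\le c(1+\sigma^2)$. We write $\alpha\approx\alpha'$ when
$|\alpha-\alpha'|\le cZ^2/\sqrt n$. The rest of the proof is deterministic.

For sequences $S$ and $a$ with $S_0=0$, summation by parts gives
\begin{equation}\label{sbp}
\sum_{i<j}(S_{i+1}-S_i)\,a_i=S_ja_j-\sum_{i<j}S_{i+1}(a_{i+1}-a_i).
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_i|a_{i+1}-a_i|\le\|a\|_1$ and
$\max_j|a_j|\le2\|a\|_1$, and the last sum in (\ref{sbp}) is at most $\|S\|_0\|a\|_1$ in
absolute value. Therefore
\begin{equation}\label{noise}
\Bigl\|\Bigl(\sum_{i<j}\Delta_i\,\epsilon_{q,i}\,a_i\Bigr)_j\Bigr\|_0\le3\,\|S_q\|_0\,\|a\|_1 .
\end{equation}
Let $\overline B_q$ denote (\ref{resB}) with $y_q(t_i;\theta)$ in place of $Y_{q,i}$, where
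$y_0(t;\theta)=0$ for the artificial output.

\begin{lemma}
For a polynomial $p$ we have $\|\hv[p]\|_1\le cZ$, \ $\|A(\hv,p)\|_0\approx0$ and
$\|\overline B_q(\hv,p)\|_0\approx0$, provided that $\deg p$ is at most $D$, $D-k+1$ and
$D-k_q$ respectively.
\end{lemma}

\begin{proof}
Let $v_i^*[p]=p\{x(t_i)\}$. The function $x(t)^\mu$ and its first two derivatives are bounded
by $c^{|\mu|+1}$, with $c$ independent of $\mu$. After enlarging $c$, we obtain
\[
\|v^*[x^\mu]\|_1\le c^{|\mu|+1},\qquad
\|A(v^*,x^\mu)\|_0\le\frac{c^{|\mu|+1}}{n},\qquad
\|B_q(v^*,x^\mu)\|_0\le\frac{c^{|\mu|+1}Z}{\sqrt n}.
\]
The second bound is the error of the left endpoint rule, and the third follows from
(\ref{noise}). Since $\sum_\mu c^{2|\mu|}/\mu!<\infty$, we have
$U_n(\hv)\le U_n(v^*)\le cZ^2/n$ for every $D$. Every term of $U_n(\hv)$ is nonnegative, so
\[
\|\hv[p]\|_1\le cZ,\qquad \|A(\hv,p)\|_0\le cZ/\sqrt n,\qquad \|B_q(\hv,p)\|_0\le cZ/\sqrt n .
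\]
Finally, (\ref{noise}) with $a=\hv[p]$ gives
$\|\overline B_q(\hv,p)-B_q(\hv,p)\|_0\le cZ^2/\sqrt n$.
\end{proof}

For a polynomial $\psi(t,x,\tx)$, let $\deg\psi$ be its degree in $x$, and define
\[
\langle\psi\rangle=\sum_{i<n}\Delta_i\,\hv_i\bigl[\psi\{t_i,\,\cdot\,,x(t_i)\}\bigr],\qquad
\nabla\psi=\frac{\partial\psi}{\partial t}+\Lie\psi+\widetilde\Lie\psi ,
\]
where $\widetilde\Lie$ is $\Lie$ acting on $\tx$. The operator $\nabla$ obeys the product
rule and raises the degree by at most $k-1$. Moreover $\nabla e_{q,j}=e_{q,j+1}$, so
$\nabla\Id\subset\Id$.

\begin{lemma}
(a) If $1-t$ divides $\psi$ and $\deg\psi\le D-k+1$, then
$\langle\nabla\psi\rangle\approx-\hv_0[\psi\{0,\cdot,x(0)\}]$.

(b) If $t^j(1-t)^{j+1}$ divides $\psi$ and $\deg\psi+k_q+j(k-1)\le D$, then
$\langle e_{q,j}\psi\rangle\approx0$.
\end{lemma}

\begin{proof}
After the substitution $\tx=x(t)$, the polynomial $\psi$ is a finite sum of terms
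$\varphi(t)p(x)$. Here $\varphi(1)=0$, the functions $\varphi,\varphi',\varphi''$ are bounded
by $c$, and $\nabla$ sends $\varphi p$ to $\varphi'p+\varphi\Lie p$. Write
$\varphi_i=\varphi(t_i)$. By (\ref{sbp}), any sequence with $S_0=0$ satisfies
\begin{equation}\label{test}
\Bigl|\sum_{i<n}\varphi_i\,(S_{i+1}-S_i)\Bigr|\le c\,\|S\|_0 .
\end{equation}
Taking $S=A(\hv,p)$, and then summing by parts again, we get
\[
\langle\varphi\Lie p\rangle\approx\sum_{i<n}\varphi_i\,(\hv_{i+1}[p]-\hv_i[p])
=-\varphi_0\,\hv_0[p]-\sum_{i<n}(\varphi_{i+1}-\varphi_i)\,\hv_{i+1}[p].
\]
The last sum differs from $\langle\varphi'p\rangle$ by at most $c\|\hv[p]\|_1/n\le cZ/n$.
This proves (a).

For $j=0$, part (b) is (\ref{test}) with $S=\overline B_q(\hv,p)$. For $j\ge1$, write
\[
e_{q,j}\psi=\nabla(e_{q,j-1}\psi)-e_{q,j-1}\nabla\psi .
\]
The polynomial $e_{q,j-1}\psi$ has degree at most $D-k+1$ and vanishes at $t=0$ and $t=1$, so
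$\langle\nabla(e_{q,j-1}\psi)\rangle\approx0$ by (a). The polynomial $\nabla\psi$ is divisible
by $t^{j-1}(1-t)^j$ and satisfies the degree condition for $j-1$. Induction on $j$ completes
the proof.
\end{proof}

Lemma 2(b) controls only averages over time, with weights that vanish at the endpoints. The
next lemma recovers the value at $t=0$ with no loss of rate. This is where finite generation
of $\Id$ is essential.

\begin{lemma}
For each $G\in\Id$ there is a level $D_0$ such that $\hv_0[G\{\cdot,x(0)\}]\approx0$ for all
$D\ge D_0$.
\end{lemma}

\begin{proof}
Put $\chi(t)=(1-t^{r+1})^{r+2}$ and
\[
\psi=\chi(t)\sum_{l=0}^r\frac{(-t)^l}{l!}\,\nabla^lG .
\]
Then $\psi=G$ at $t=0$, and $1-t$ divides $\psi$. The sum telescopes under $\nabla$, giving
\[
\nabla\psi=\chi(t)\,\frac{(-t)^r}{r!}\,\nabla^{r+1}G
+\chi'(t)\sum_{l=0}^r\frac{(-t)^l}{l!}\,\nabla^lG .
\]
Both $t^r\chi$ and $\chi'$ are divisible by $t^r(1-t)^{r+1}$. Each $\nabla^lG$ lies in $\Id$,
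and is therefore a polynomial combination of the $e_{q,j}$ with $j\le r$. Hence
\[
\nabla\psi=\sum_q\sum_{j\le r}e_{q,j}\,\psi_{q,j},
\]
where every $\psi_{q,j}$ is divisible by $t^r(1-t)^{r+1}$. These polynomials depend only on
$G$ and the model. Choose $D_0$ so that the degree conditions of Lemma 2 hold for $\psi$ and
for all $\psi_{q,j}$. Then
$\hv_0[G\{\cdot,x(0)\}]\approx-\langle\nabla\psi\rangle\approx0$.
\end{proof}

\subsection*{I\ \ Derivatives of the output}

Apply Lemma 3 to $G=e_{q,j}$. Since $\hv_0[1]=1$, this gives
$\hv_0[\Lie^jh_q]\approx y_q^{(j)}(0;\theta)$. Now take expectations.

\subsection*{II\ \ Structurally identifiable quantities}

By (\ref{ident}), the polynomial $P\vartheta-Q$ vanishes after the substitution $u=1/W$. It
therefore equals $p\,h_0$ for some polynomial $p$, and it is zero when the model is
polynomial. Because $P$ and $Q$ are polynomials in the $\Lie^jh_q$, the differences
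$P(x)-P(\tx)$ and $Q(x)-Q(\tx)$ lie in $\Id$. So does
\[
G=\{Q(x)-Q(\tx)\}-\vartheta(x)\{P(x)-P(\tx)\}+p(x)\,e_{0,0}(x,\tx),
\]
where the last term is omitted for a polynomial model. Since $h_0\{x(0)\}=0$,
\[
G\{x,x(0)\}=P(\theta)\,\vartheta(x)-Q(\theta)=P(\theta)\{\vartheta(x)-\vartheta(\theta)\}.
\]
Lemma 3 gives $P(\theta)\{\hv_0[\vartheta]-\vartheta(\theta)\}\approx0$, which proves II.

\subsection*{III\ \ The fitted output}

We claim that, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{equiv}
c^{-1}\,|T(\theta')-T(\theta)|\le\sup_t|y(t;\theta')-y(t;\theta)|\le c\,|T(\theta')-T(\theta)| .
\end{equation}
Let $g$ be the difference of the two outputs, and let $e=(g,g',\dots,g^{(r)})$, so that
$e(0)=T(\theta')-T(\theta)$. Each $e_{q,r+1}$ is a polynomial combination of the generators of
$\Id$. Hence $|e'(t)|\le c|e(t)|$, and Gronwall's inequality gives
$\|g\|_{C^{r+1}}\le c|e(0)|$. This contains the upper bound. For the lower bound we use the
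interpolation inequality $\|g\|_{C^r}\le\lambda\|g\|_{C^{r+1}}+c_\lambda\sup|g|$, valid on
$[0,1]$ for every $\lambda>0$. With $\lambda$ small it gives
$|e(0)|\le\frac12|e(0)|+c\sup|g|$, which proves (\ref{equiv}).

By (\ref{proj}) and Lemma 3, $|T(\hth)-T(\theta)|\le2|\hv_0[T]-T(\theta)|\approx0$. Part III
follows from (\ref{equiv}). \qed

\subsection*{Proof of Corollary 1}

(a) Define $\omega_T$ as $\omega$, but with the constraint $|T(\theta')-T(\theta)|\le\delta$.
It is a bounded semialgebraic function of $\delta$. Such a function either vanishes near $0$
or is asymptotic to a nonzero multiple of $\delta^\gamma$ with $\gamma\ge0$ rational
\cite{BPR}. By (\ref{equiv}), $\omega_T(\delta/c)\le\omega(\delta)\le\omega_T(c\delta)$, which
proves the first claim.

If the true value lies in $\Theta(n^{-1/2})$, the proof of III shows that
$\hth\in\Theta(cZ^2/\sqrt n)$. The error of $\vartheta(\hth)$ is then at most
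$2\omega(cZ^2/\sqrt n)$. This is $O_P\{\omega(n^{-1/2})\}$ uniformly, because $EZ^2$ is
uniformly bounded. When $\omega$ vanishes near $0$, the error is zero with probability tending
to one.

For the lower bound, take $\theta'$ attaining $\omega(n^{-1/2})$. The Kullback--Leibler
divergence between the laws of the data at $\theta$ and $\theta'$ is at most $1/(2\sigma^2)$.
For any test between two laws with divergence at most $K$, one of the two error probabilities
is at least $\frac14e^{-K}$ (\cite{Tsy}, Theorem 2.2). Apply this to the test that selects
whichever of $\vartheta(\theta)$ and $\vartheta(\theta')$ is nearer to the estimate.

(b) The preliminary estimate $\check\theta$ is root-$n$ consistent. In the first case this is
II. In the second, nonsingularity and compactness give
$|\theta'-\theta|\le c\sup_t|y(t;\theta')-y(t;\theta)|$ on $\Theta$, with $c$ now depending on
$\theta$, and III applies. The rest is the classical one-step argument. By (A.3), the
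eigenvalues of $n^{-1}\sum_iJ_i^TJ_i$ are bounded away from zero for large $n$. Let
$\check J_i$ be the Jacobian at $\check\theta$. Then
\[
Y_i-y(t_i;\check\theta)=\epsilon_i-\check J_i(\check\theta-\theta)+O_P(n^{-1})
\]
uniformly in $i$, so that
\[
\widetilde\theta-\theta=\Bigl(\sum_i\check J_i^T\check J_i\Bigr)^{-1}\sum_i\check J_i^T\epsilon_i+O_P(n^{-1}).
\]
Averages of the errors with bounded deterministic weights are $O_P(n^{-1/2})$, and
$n^{-1}\sum_i|\epsilon_i|=O_P(1)$. Expanding $\check J_i$ about $\theta$ with a second-order
remainder therefore shows that replacing $\check J_i$ by $J_i$ costs $O_P(n^{-1})$. \qed

\subsection*{The level for the logistic model}

Here $x=(M,X,a,b)$, $k=3$ and $k_1=1$. We have $e_{1,1}=X-\widetilde X$ and
\[
G=(a-\widetilde a)\widetilde X-(b-\widetilde b)\widetilde X^2
=e_{1,2}-\{a-b(X+\widetilde X)\}\,e_{1,1}.
\]
For $D\ge5$ both terms satisfy the degree condition of Lemma 2(b). Hence
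$\langle t^2(1-t)^3\widetilde X^l\,G\rangle\approx0$ for $l=1,2$. Since $\Lie a=\Lie b=0$,
Lemma 1 allows us to replace $\hv_i[a]$ and $\hv_i[b]$ by $\hv_0[a]$ and $\hv_0[b]$ in these
two sums. We obtain
\[
\Gamma_n\begin{pmatrix}\hv_0[a]-a\\ b-\hv_0[b]\end{pmatrix}\approx0,\qquad
(\Gamma_n)_{ll'}\longrightarrow\int_0^1t^2(1-t)^3X(t)^{l+l'}dt .
\]
The limiting matrix is positive definite when $X$ is not constant, which proves the claim in
Section 3.

\subsection*{Proof of Theorem 2}

The idea is to choose parameters for which the dynamics are fast and the output moves very
little. Each covariate then reduces to a finite combination of iterated integrals.

Given functions $u_\lambda(\tau)$, called letters, define iterated integrals indexed by words
by $E_\emptyset=1$ and $E_{\lambda\pi}=\int_0^\tau u_\lambda E_\pi$. By integration by parts,
the product $E_\pi E_{\pi'}$ is a sum of iterated integrals whose words interleave $\pi$ and
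$\pi'$. The following lemma is known \cite{Che,DDMS}, and we include its short proof.

\begin{lemma}
Let $\mathbb F\supset\CC$ be a field of meromorphic germs at $\tau=0$ that is closed under
differentiation and contains the letters, which are analytic. Suppose that no nontrivial
finite combination of the letters with constant coefficients is the derivative of an element
of $\mathbb F$. Then the $E_\pi$ are linearly independent over $\mathbb F$.
\end{lemma}

\begin{proof}
Take a nontrivial relation $\sum_\pi\rho_\pi E_\pi=0$ in which the greatest word length $\ell$
is minimal and, subject to this, the number of words of length $\ell$ is minimal. Then
$\ell\ge1$. Normalize so that $\rho_{\lambda_0\pi_0}=1$ for one word of length $\ell$.
Differentiation gives
\[
\sum_\pi\Bigl(\rho_\pi'+\sum_\lambda\rho_{\lambda\pi}u_\lambda\Bigr)E_\pi=0 .
\]
This relation is smaller, so all of its coefficients vanish. Thus $\rho_\pi$ is constant for
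every word of length $\ell$, and $\sum_\lambda\rho_{\lambda\pi_0}u_\lambda=-\rho_{\pi_0}'$.
This contradicts the hypothesis.
\end{proof}

\paragraph{Expansion of a covariate.}
Fix $\kappa\in\{1,2\}$. For a continuous $\eta$ on $[0,1]$ with $\eta(0)=0$, consider the path
$y(t)=y_0+\varepsilon^\kappa\eta(t/\varepsilon)$. The function $N(\tau)=I(\varepsilon\tau)$
solves $N=\varepsilon\int_0^\tau\Phi(y_0+\varepsilon^\kappa\eta,N)$. Picard iteration
converges for small complex $\varepsilon$, uniformly for $\eta$ in a bounded set. Hence
\begin{equation}\label{expand}
z(\varepsilon\tau)=\sum_{\nu\ge0}\varepsilon^\nu z^{(\nu)}[\eta](\tau),
\end{equation}
with the same uniformity. Give each component of $\eta$ weight $\kappa$ and each integration
weight $1$. Comparing powers of $\varepsilon$ shows that $z^{(\nu)}$ is a finite combination
of expressions of weight $\nu$ built from $\eta$ by multiplication and integration. It is
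therefore a finite combination of terms of weight $\nu$ from the family
\begin{equation}\label{fam1}
\eta^\alpha E_\pi,\qquad\text{with the monomials in $\eta$, including $1$, as letters.}
\end{equation}
For scalar, continuously differentiable $\eta$, it is also a finite combination of terms of
weight $\nu$ from the family
\begin{equation}\label{fam2}
E_\pi,\qquad\text{with letters $1$ and $\eta'$, of weights $1$ and $\kappa$.}
\end{equation}
The functionals $z^{(\nu)}$ are continuous in $\eta$, so smooth $\eta$ determine them.

If every $z^{(\nu)}$ is the zero functional, then $z$ vanishes near $t=0$ on every path.
Indeed, a sufficiently short initial piece of any path has the above form with
$\sup|\eta|\le1$ and $\varepsilon$ small. Every nontrivial combination of $z_1,\dots,z_L$
therefore has a first nonzero term in (\ref{expand}). By Gaussian elimination we may replace
the covariates by a basis of their span whose leading terms $z_l^{(\nu_l)}$ are linearly
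independent within each order $\nu$.

\paragraph{Reduction to one limiting curve.}
Suppose that the model contains a family with outputs
$y_0+\varepsilon^\kappa\eta_\varepsilon(t/\varepsilon)$, where $\eta_\varepsilon\to\eta_0$
uniformly on $[0,1]$. Suppose also that the members of (\ref{fam1}), or those of
(\ref{fam2}), are linearly independent functions when $\eta=\eta_0$. Then the functions
$z_l^{(\nu_l)}[\eta_0]$ are linearly independent. By (\ref{expand}) they are the uniform
limits of $\varepsilon^{-\nu_l}z_l(\varepsilon\tau)$. For small $\varepsilon$, the functions
$z_1,\dots,z_L$ are thus linearly independent on $[0,\varepsilon]$. They are analytic there,
so some $L\times L$ minor of their Taylor coefficients at $t=0$ is nonzero.

By (\ref{cov}) and the ODE, this minor is a polynomial in the parameters and the unobserved
initial values, divided in case (ii) by a power of $C$. Its zero set is the exceptional set in
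Theorem 2. It remains to find such a family in each case.

\paragraph{Case (i).}
Take $\kappa=1$, $a=b=1/\varepsilon$ and $X(0)=1/2$. Then $\eta_\varepsilon'=w$ for every
$\varepsilon$, where $w'=w(1-w)$ and $w(0)=1/2$. Let $\mathbb F=\CC(w)$. If $c_0+c_1w$ is a
derivative in $\mathbb F$, then $(c_0+c_1w)/\{w(1-w)\}$ is the derivative of a rational
function of $w$, and so has no residues. This forces $c_0=c_1=0$. Lemma 4 applies to
(\ref{fam2}).

\paragraph{Case (ii).}
Take $\kappa=2$, $a=b=0$ and $C=1/\varepsilon$. Put $g(w)=w-w^3/3+R(0)$, and choose $V(0)$
with $g\{V(0)\}\ne0$. With $w_\varepsilon(\tau)=V(\varepsilon\tau)$, the system becomes
\[
w_\varepsilon'=g(w_\varepsilon)+\varepsilon^2\eta_\varepsilon,\qquad
\eta_\varepsilon'=-w_\varepsilon .
\]
Its solution converges uniformly on $[0,1]$ to the solution of $w'=g(w)$, $\eta_0'=-w$. Since
$R(0)\ne\pm2/3$, the cubic $g$ has three distinct complex roots. Thus $(c_0-c_1w)/g(w)$ has no
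residues only if $c_0=c_1=0$, and Lemma 4 applies to (\ref{fam2}) with $\mathbb F=\CC(w)$.

The powers $\eta_0^j/j!$ are among the iterated integrals, so the monomials in $\eta_0$ and
$w$ are linearly independent. Since $R=R(0)+\varepsilon^2\eta_\varepsilon$ and
$R'=-\varepsilon w_\varepsilon$, the ten monomials used in Section 4 are linearly independent
for small $\varepsilon$.

\paragraph{Case (iii).}
Take $\kappa=1$ and $w$ as in case (i). Choose real $\gamma_1,\dots,\gamma_m$ such that
$1,\gamma_1,\dots,\gamma_m$ are linearly independent over the rationals. Put
$\zeta_q=\{2(1-w)\}^{-\gamma_q}$, so that $\zeta_q'=\gamma_qw\zeta_q$ and $\zeta_q(0)=1$.
Number the observed compartments $1,\dots,m$, and consider the quadratic system
\[
X_q'=\gamma_qX_s\Bigl(1+\frac{X_q-y_{0,q}}{\varepsilon}\Bigr)\quad(q\le m),\qquad
X_s'=\frac{X_s(1-X_s)}{\varepsilon},\qquad X_s(0)=\frac12 ,
\]
with any other compartments constant. It has $\eta_{\varepsilon,q}=\zeta_q-1$ for every
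$\varepsilon$.

Let $\mathbb F=\CC(w,\zeta_1,\dots,\zeta_m)$. As functions of $w$, its elements are meromorphic
on the universal cover of $\CC\setminus\{1\}$. A nontrivial combination of the letters in
(\ref{fam1}) is a nonzero polynomial $p(\zeta)=\sum_\alpha p_\alpha\zeta^\alpha$. If it is a
derivative in $\mathbb F$, then $p(\zeta)/\{w(1-w)\}$ has zero residue at every point above
$w=0$. That is,
\[
\sum_\alpha p_\alpha\,2^{-\alpha\cdot\gamma}\exp(2\pi\mathrm{i}\,j\,\alpha\cdot\gamma)=0
\qquad\text{for all integers }j .
\]
The numbers $\exp(2\pi\mathrm{i}\,\alpha\cdot\gamma)$ are distinct, so the Vandermonde
determinant forces $p=0$, a contradiction. By Lemma 4, the iterated integrals are linearly
independent over $\mathbb F$. Since zero is a derivative, the same argument shows that the
monomials $\eta_0^\alpha\in\mathbb F$ are linearly independent over $\CC$. Hence the members
of (\ref{fam1}) are linearly independent. \qed

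\end{document}
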